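\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cg}{\mathscr{C}_{\mathrm{auth},\gamma}}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\PSL}{PSL}
\DeclareMathOperator{\EL}{EL}

\begin{document}

\title{Authenticated partial correction over AV-MACs:\\ a capacity region with no computable\\ multi-letter formula}
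\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver performing $\gamma$ partial correction over a $t$-user arbitrarily varying multiple-access channel (AV-MAC) must recover all messages when there is no attack, and a $\gamma$ fraction of its own choosing when there is. We show that the associated capacity region need not have a computable formula, even a multi-letter one. For every $\gamma\in(0,1)$ and all sufficiently large $t$, we construct a single memoryless AV-MAC with finite alphabets and rational transition probabilities whose region, for deterministic codes and vanishing average error, is not the Hausdorff limit of any uniformly computable sequence of compact sets. Indeed, for this channel it is $\Pi_2$-hard to tell achievable rate tuples from tuples at a prescribed distance from the region. Consequently, no algorithm that derives achievable rates from short codes exhausts the region.
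\end{abstract}

\begin{IEEEkeywords}
arbitrarily varying multiple-access channel, partial correction, capacity region, multi-letter formula, computability
\end{IEEEkeywords}

\section{Introduction}

In an arbitrarily varying multiple-access channel (AV-MAC), several senders share a channel whose state is chosen, symbol by symbol, by an adversary who knows the code but not the messages. Two goals for the receiver are well understood in the two-user case. If it must recover every message, the capacity region has either empty interior or a single-letter description, and symmetrizability \cite{CN88} decides which \cite{J81,G90,AC99}. If it may give up whenever it detects an attack, overwritability \cite{KK18} plays the same role, and a region with nonempty interior is that of the channel without an adversary \cite{BGKKY20}.

\textit{Partial correction}, due to Beemer et al.\ \cite{BGKKY20}, lies between these goals: under attack the receiver must still recover a fraction $\gamma$ of the messages, but it may choose which. Koepke, Schnell, St.Pierre and Beemer \cite{KSSB24} began working toward a characterization of the resulting region $\Cg$ for $t$ users. They observed that concatenating good codes need not give a good code, since different users may survive in different blocks. They repaired this, at a cost in rate, with an outer erasure code, and they asked for better extension schemes and other inner bounds.

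Here we show that no computable characterization exists in general. For each $\gamma\in(0,1)$ and all large $t$, there is one finite memoryless AV-MAC for which no computable sequence of regions converges to $\Cg$, whether from inside, from outside, or in any other way. This excludes the usual single-letter formulas, with or without cardinality bounds, and also their regularizations. It also shows that no algorithmic block length extension scheme can fully replace concatenation. Our channel has many users, and we make no claim for small $t$. We also do not exclude expressions that are not limits of computable ones, such as information-spectrum formulas \cite{VH94} or general first-order formulas \cite{L23b}.

Capacity is known to be uncomputable for channels with memory \cite{EP18,BSP20}, and Agarwal \cite{Ag18} asked what happens for memoryless networks. Solvability of network coding is undecidable \cite{L23a}, and uncomputability was recently shown for Gaussian networks \cite{GN} and for quantum capacity \cite{QC}. Uncomputability is, however, compatible with a multi-letter formula. Quantum capacity is an increasing limit of computable quantities, as is the capacity region of an interference channel \cite{A71}, because in these problems codes can be concatenated. We know of no earlier finite memoryless channel whose vanishing-error capacity region was shown not to be computable even in the limit.

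Several ideas in the proof come from elsewhere. Counter machines were encoded in finite groups by Slobodskoi \cite{Sl81}. The passage from almost commuting permutations to an exact finite group is the method of Kun and Thom \cite{KT}, which we combine with a theorem of Becker and Chapman \cite{BC23}. We decorrelate a codeword by revealing a few random coordinates, as in \cite{Mo08,RT12}, and we reward structure in a code through interference alignment \cite{CJ08}.

Section \ref{sec:prelims} fixes notation, and Section \ref{sec:main} states the main theorem and its consequences. Sections \ref{sec:group} and \ref{sec:actions} encode a $\Pi_2$-complete set in the approximate actions of one group. Section \ref{sec:matching} extracts permutations from codebooks, and Section \ref{sec:channel} builds the channel and proves the theorem. We close in Section \ref{sec:conclusion}.

\section{Preliminaries}
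\label{sec:prelims}

Write $[n]=\{1,\ldots,n\}$. Logarithms are binary, $h$ is the binary entropy function, and $\mathbb{R}^t$ carries the maximum norm. For permutations of $[n]$, $d(\pi,\pi')$ is the fraction of points on which they differ, and $\cyc\pi$ is the number of cycles, fixed points included. Permutations act on vectors by $(\pi\mathbf a)_{\pi(i)}=a_i$.

We use the model of \cite{KSSB24}. A $t$-user AV-MAC is a memoryless channel $W_{Y|X_1\cdots X_tS}$ on finite alphabets with a distinguished no-adversary state $s_0$. The state sequence $\s\in\mathcal S^n$ is unconstrained and independent of the messages, and $\s_0=(s_0,\ldots,s_0)$.

\begin{defn}
A \textit{code} of length $n$ consists of encoders $[M_j]\to\mathcal X_j^n$ and a decoder which outputs, for each user $j$, either an element of $[M_j]$ or the erasure symbol $0$. Messages are independent and uniform. Under $\s_0$, decoding succeeds if all $t$ outputs are correct. Under $\s\ne\s_0$, it succeeds if at least $u:=\lceil\gamma t\rceil$ outputs are correct and the rest are $0$. Let $e_\gamma(\s)$ be the probability of failure.

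A tuple $\bR$ is \textit{achievable} if for all large $n$ there are codes with $M_j=\lceil 2^{nR_j}\rceil$ such that $\max_\s e_\gamma(\s)\to0$. The closure of the set of achievable tuples is the compact set $\Cg$.
\end{defn}

Next, we say what counts as a formula.

\begin{defn}
A sequence of nonempty compact sets $\mathscr R_m\subset\mathbb R^t$ is \textit{effective} if some algorithm, given $m$ and $k$, outputs a finite set of rational points within Hausdorff distance $1/k$ of $\mathscr R_m$. A compact set has a \textit{limiting formula} if it is the Hausdorff limit of an effective sequence.
\end{defn}

Neither monotonicity nor a rate of convergence is required. The familiar $m$-letter regions, in which sums of rates are bounded by mutual informations over alphabets of computable size, are effective. If a compact set equals $\overline{\bigcup_m\mathscr R_m}$ for an effective sequence, then the partial unions give it a limiting formula. Thus the definition covers unbounded block lengths and unbounded auxiliary alphabets.

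Finally, let $P$ be the set of primes that contains the $j$th prime exactly when the $j$th Turing machine halts on infinitely many inputs. This set is $\Pi_2$-complete. In particular it is not recursively enumerable, and its indicator is not the pointwise limit of a computable sequence of functions \cite{So87}. The letter $p$ always denotes a prime. Constants implied by $O(\cdot)$ never depend on $p$, on $n$, or on the small parameters $\eps,\delta,\eta$. Terms $o(\cdot)$ refer to $n\to\infty$ with $p$ fixed.

\section{Nonexistence of a Limiting Formula}
\label{sec:main}

\begin{thm}
\label{thm:main}
Let $\gamma\in(0,1)$, and let $t$ be sufficiently large in terms of $\gamma$. There exist a $t$-user AV-MAC $W$ with rational transition probabilities, a rational $c>0$, and a computable map $p\mapsto\bR_p\in\mathbb Q_{>0}^t$ such that:
\begin{enumerate}[(1)]
\item if $p\in P$, then $\bR_p$ is achievable;
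\item if $p\notin P$, then no tuple within $cp^{-28}$ of $\bR_p$ is achievable, even along a subsequence of block lengths.
\end{enumerate}
\end{thm}

The channel does not depend on $p$. By (1), its region has nonempty interior in the sense of \cite{KSSB24}. The theorem and its corollaries remain true if achievability is required only for infinitely many block lengths.

\begin{cor}
\label{cor:formula}
The region $\Cg$ of this channel has no limiting formula.
\end{cor}

\begin{proof}
Suppose an effective sequence $\mathscr R_m$ converges to $\Cg$. Compute the distance from $\bR_p$ to $\mathscr R_m$ to within $1/m$, and guess that $p\in P$ if the result is below $cp^{-28}/2$. For each $p$ the guess is correct for all large $m$, which is impossible.
\end{proof}

An extension scheme like that of \cite{KSSB24} takes a short code and returns rates that are achievable at large block length. Every such scheme misses part of the region.

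\begin{cor}
\label{cor:extension}
Suppose an algorithm, given any finite code for this channel, lists rational tuples that all lie in $\Cg$. Then some achievable $\bR_p$ is at distance at least $cp^{-28}$ from every tuple listed for every code.
\end{cor}

\begin{proof}
Finite codes can be enumerated. Hence the set of $p$ for which some listed tuple is closer than $cp^{-28}$ to $\bR_p$ is recursively enumerable. It is contained in $P$, so it is a proper subset.
\end{proof}

The proof of Theorem \ref{thm:main} occupies the remaining sections. In outline, a code at rates near $\bR_p$ must identify its coordinates, approximately, with the elements of a finite group in which a marked element has order $p$. One user must also choose, as a function of its message, a group element that the adversary cannot anticipate. If the group has a small noncyclic quotient, the adversary can guess the image of that element there with probability bounded away from zero. Vanishing error therefore calls for an infinite supply of suitable groups, and one exists exactly when $p\in P$.

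\section{A Group Whose Finite Quotients Encode $P$}
\label{sec:group}

\subsection{From a counter machine to a ring}

By \cite{Mi67} there is a deterministic counter machine that never halts and that, on input $p$, visits a set of \textit{signal} states infinitely often exactly when $p\in P$. In each step it tests its counters for zero and changes each by at most one. We arrange that every signal lasts two consecutive steps.

We also let the machine find its own input. It receives one extra register, which holds an element of a field of characteristic $p$. Starting with this register and all counters at zero, it increments the register and the input counter together until the register is zero again, and then proceeds as before. The run depends only on $p$. Let $\mathcal T_p$ be the set of $\ell\geq1$ such that it signals at time $\ell-1$. If $p\notin P$, then $\mathcal T_p$ is finite. If $p\in P$, then $\mathcal T_p$ contains infinitely many integers prime to $p$.

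Let $\F$ have characteristic $p$, and let $\zeta\in\F^*$ have order $\ell$. We store the configuration at time $i<\ell$ in $\F$-valued registers $r_0,\ldots,r_k$. The first two are clocks,
\[
r_0=\zeta^i-1,\qquad r_1=\zeta^{i+1}-1 .
\]
A counter with value $m$ is stored as $\zeta^m-1$, the extra register as itself, and the control state as a list of $0/1$ indicators. Since $m\le i<\ell$, a counter is zero exactly when its register is.

For $\lambda\in\F$ put $\lambda^\dagger=\lambda^{-1}$, with $0^\dagger=0$, so that $1-\lambda\lambda^\dagger$ tests for zero. One step replaces $r_j$ by a polynomial $F_j$ in the registers and their daggers, with coefficients in $\mathbb Z[\zeta^{\pm1}]$. These polynomials, the initial values $a_j\in\mathbb Z[\zeta]$, and the sum $F_*$ of the signal indicators do not depend on $\F$. Write $\lambda_{ij}\in\F$ for the value of $r_j$ at time $i$.

\begin{defn}
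The finitely presented unital ring $\cR$ is generated by a central unit $\zeta$ and its inverse, mutually commuting elements $r_j,r_j^\dagger$ $(0\le j\le k)$, and elements $\mu,\mu^*$. With $\chi_j:=1-r_jr_j^\dagger$, the further relations are
\begin{gather*}
r_j^2r_j^\dagger=r_j,\qquad r_j(r_j^\dagger)^2=r_j^\dagger,\\
r_j\chi_0=a_j\chi_0,\qquad r_j\mu=\mu F_j,\qquad F_*\chi_1=\chi_1,\\
\mu^*\mu=1-\chi_1,\qquad \mu\chi_1=\mu^*\chi_0=0 .
\end{gather*}
\end{defn}

\begin{lem}
\label{lem:ring}
\begin{enumerate}[(1)]
\item If $\ell\in\mathcal T_p$ and $p\nmid\ell$, then $\cR$ maps onto $M_\ell(\F)$ for a finite field $\F$ of characteristic $p$, and the image of $\chi_0$ is nonzero.
\item If $V$ is a finite simple $\cR$-module with $pV=0$ and $\chi_0V\ne0$, then $|V|\le p^{\ell^2}$ for some $\ell\in\mathcal T_p$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), take $\F=\F_p(\zeta)$ with $\zeta$ of order $\ell$, and a basis $v_0,\ldots,v_{\ell-1}$ of $\F^\ell$. Let $r_j$ and $r_j^\dagger$ multiply $v_i$ by $\lambda_{ij}$ and $\lambda_{ij}^\dagger$. Let $\mu$ and $\mu^*$ shift the basis up and down, killing $v_{\ell-1}$ and $v_0$ respectively. Then $\chi_0$ and $\chi_1$ project onto $v_0$ and $v_{\ell-1}$, and all relations hold. The image contains $\zeta$ and the matrix units $\mu^i\chi_0(\mu^*)^j$.

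For (2), Schur's lemma shows that $\zeta$ generates a finite field $\F$ of endomorphisms of $V$. Let $\ell$ be the order of $\zeta$, so that $|\F|\le p^\ell$. By the first two relations, $r_jv=\lambda v$ with $\lambda\in\F$ implies $r_j^\dagger v=\lambda^\dagger v$. Choose $0\ne v_0\in\chi_0V$ and put $v_i=\mu^iv_0$. Induction gives $r_jv_i=\lambda_{ij}v_i$ for $i<\ell$.

For $i<\ell-1$ we thus have $\chi_1v_i=0$, so $\mu^*v_{i+1}=v_i$. In particular $v_{\ell-1}\neq0$. Also $\chi_1v_{\ell-1}=v_{\ell-1}$. This gives $\mu v_{\ell-1}=0$ and $F_*v_{\ell-1}=v_{\ell-1}$, so $\ell\in\mathcal T_p$. Since $\mu^*v_0=0$, the $\F$-span of $v_0,\ldots,v_{\ell-1}$ is a submodule, and hence is $V$.
\end{proof}

\subsection{From the ring to a group}

For a ring $A$, let $\EL_4(A)$ be the group generated by the $4\times4$ elementary matrices. It is a quotient of the Steinberg group $\St_4(A)$. The latter has generators $x_{ij}(a)$, for distinct $i,j\in[4]$ and $a\in A$, which are additive in $a$ and satisfy $[x_{ij}(a),x_{jk}(b)]=x_{ik}(ab)$ for $i\neq k$, and $[x_{ij}(a),x_{kl}(b)]=1$ for $j\ne k$, $i\ne l$. We use three known facts.
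\begin{enumerate}[(F1)]
\item If $A$ is finitely presented, then $\St_4(A)$ is finitely presented \cite{KM99} and has Kazhdan's property (T) \cite{EJ10}.
\item If $A$ is finite, the kernel of $\St_4(A)\to\EL_4(A)$ is central \cite{vdK76}.
\item If $A$ is finite and $H$ is normal in $\EL_4(A)$, there is an ideal $J$ such that $H$ contains all elementary matrices with off-diagonal entry in $J$, and $H$ is central modulo $J$ \cite{B64}.
\end{enumerate}
The last two hold for all rings of stable rank one. Put
\[
\Lambda=\St_4(\cR)\times\SL_3(\mathbb Z),\qquad \sigma_0=(x_{12}(\chi_0),1).
\]
Both factors, and hence $\Lambda$, are finitely presented and have property (T); see \cite{BHV08}. The second factor serves only to make all block lengths available.

\begin{lem}
\label{lem:group}
\begin{enumerate}[(1)]
\item If $p\in P$, then for all large $n$ there is a finite quotient $G_n$ of $\Lambda$ in which $\sigma_0$ has order $p$, with $n-o(n)\le|G_n|\le n$, and such that the least dimension $D_n$ of a nontrivial complex representation of $G_n$ tends to infinity.
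\item If $p\notin P$, there is a number $N_p$ such that every finite quotient of $\Lambda$ in which $\sigma_0$ has order $p$ maps onto a noncyclic group of order at most $N_p$.
\end{enumerate}
\end{lem}

\begin{proof}
Recall that $\EL_4(M_\ell(\F))=\SL_{4\ell}(\F)$. For (1), apply Lemma \ref{lem:ring}(1) and take $G_n=\SL_{4\ell}(\F)\times\SL_3(\F_{p'})$. Here $\ell\to\infty$ so slowly that the first factor has order $o(n)$, and $p'$ is the largest prime for which $|G_n|\le n$. Ratios of consecutive primes tend to one, so $|G_n|/n\to1$. Apart from finitely many pairs $(m,q)$, nontrivial representations of $\SL_m(\F_q)$, $m\geq3$, have dimension at least $q^{m-1}-1$ \cite{LS74}. Hence $D_n\to\infty$.

For (2), let $G$ be such a quotient, and let $G',G''$ be the images of the two factors. By the commutator relations, the set of $a$ for which $x_{ij}(a)$ dies in $G$ is an ideal independent of $i,j$. Let $A$ be the quotient of $\cR$ by this ideal. Then $A$ is finite, and $G'=\St_4(A)/K$, where $K$ contains no $x_{ij}(a)$ with $a\ne0$.

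The idempotent $\chi_0\in A$ has additive order $p$. Being nonzero, it is not in the Jacobson radical, so it acts nontrivially on a simple $A$-module $V$, and necessarily $pV=0$. By Lemma \ref{lem:ring}(2), $|V|$ is bounded in terms of $p$. By Wedderburn's theorems $A$ maps onto some $M_m(\F_q)$ with $q^m=|V|$. Thus $\St_4(A)$ maps onto the nonabelian simple group $Q=\PSL_{4m}(\F_q)$, whose order is bounded in terms of $p$.

Apply (F3) to the image of $K$ in $\EL_4(A)$. If $a\in J$, then $x_{13}(a)z\in K$ for some central $z$, by (F2). Taking the commutator with $x_{32}(1)$ gives $x_{12}(a)\in K$, so $a=0$. Hence the image of $K$ is central, and it dies in $Q$. So $G'$ maps onto $Q$. This map kills the central subgroup $G'\cap G''$, and therefore extends to $G=G'G''$.
\end{proof}

\section{Approximate Actions}
\label{sec:actions}

A code will supply permutations that satisfy the relations of $\Lambda$ only on most coordinates. In this section we show that a version of Lemma \ref{lem:group}(2) survives.

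Fix a finite presentation $\Lambda=\langle\Sigma\mid\mathcal W\rangle$ with $\sigma_0\in\Sigma$. For a tuple $\beta$ of permutations of $[n]$ and $E\subseteq[n]$, put
\[
\partial_\beta E=\textstyle\sum_\sigma|\beta_\sigma E\setminus E|=\partial_\beta E^c .
\]
Let $\mathsf M=\frac12+\frac1{4|\Sigma|}\sum_\sigma(\sigma+\sigma^{-1})$. By property (T), there is $\lambda\in(0,1)$ such that $\mathsf M$ has spectrum in $[0,\lambda]\cup\{1\}$ in every unitary representation of $\Lambda$. Thus, if $\bar f$ is the invariant part of a vector $f$,
\begin{equation}
\label{eq:T}
\begin{gathered}
\|\mathsf M^kf-\bar f\|\le\lambda^k\|f\|,\\
\|\mathsf M^kf-f\|^2\le\|f-\bar f\|^2=O\big(\textstyle\sum_\sigma\|\sigma f-f\|^2\big).
\end{gathered}
\end{equation}
Applying this to indicator functions, we fix a rational $\kappa\in(0,\frac14]$ such that
\begin{equation}
\label{eq:expand}
\partial E\ge\kappa|E|\quad\text{whenever }E\subseteq G,\ |E|\le\tfrac34|G|,
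\end{equation}
for the left and right regular actions on every finite quotient $G$ of $\Lambda$.

\begin{defn}
A tuple $\beta=(\beta_\sigma)_{\sigma\in\Sigma}$ of permutations of $[n]$ is an \textit{$\eps$-model} if $d(w(\beta),1)\le\eps$ for all $w\in\mathcal W$, and $\partial_\beta E\ge\kappa|E|-\eps n$ whenever $|E|\le n/2$. The \textit{defect} of a permutation $\rho$ is $\dft\rho=\sum_\sigma d(\rho\beta_\sigma,\beta_\sigma\rho)$.
\end{defn}

Defect is subadditive under products and unchanged by inversion. The fixed set of $\rho$ has boundary at most $n\dft\rho$, so in an $\eps$-model
\begin{equation}
\label{eq:dich}
\min\{d(\rho,1),\,1-d(\rho,1)\}\le(\dft\rho+\eps)/\kappa .
\end{equation}

The next lemma and the group constructed after it follow Kun and Thom \cite{KT}. We give proofs because our actions need not be almost free, and they expand only large sets.

\begin{lem}
\label{lem:improve}
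For each sufficiently small $\delta>0$ there is $\eps>0$ such that, in every $\eps$-model, each permutation of defect at most $2\delta$ is within distance $1/2$ of one of defect at most $\delta$.
\end{lem}

\begin{proof}
Otherwise take counterexamples $(\beta,\rho)$ with $\eps\to0$. Give $n\times n$ matrices the norm $\|f\|^2=\frac1n\sum f(i,j)^2$, and let the free group on $\Sigma$ act on them by conjugation through $\beta$. Let $f$ be the indicator of the graph of $\rho$. Then $\|f\|=1$ and $\sum_\sigma\|\sigma f-f\|^2\le4\delta$.

Along a subsequence, the positive definite functions $w\mapsto\langle wf,f\rangle$ converge pointwise. The limit equals one on the normal closure of $\mathcal W$, so it is the coefficient of a unit vector in a unitary representation of $\Lambda$. Fix $k$ and put $g=\mathsf M^kf$. The squares of $\|g-f\|$ and $\|\sigma g-g\|$ are fixed linear combinations of finitely many coefficients. Hence \eqref{eq:T} gives, far along the subsequence,
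\[
\|g-f\|^2=O(\delta),\qquad\|\sigma g-g\|\le3\lambda^k,
\]
with constants independent of $k$.

The matrix $g$ is doubly stochastic. So for $\theta\in[\frac12,\frac34]$, the set $U=\{g>\theta\}$ is the graph of a partial bijection. It differs from the graph of $\rho$ in at most $16n\|g-f\|^2=O(\delta n)$ entries. At most $2n$ entries exceed $\frac12$ in $g$ or in $\sigma g$. By Cauchy--Schwarz, the average of $|\sigma U\triangle U|$ over $\theta$ is therefore at most $4\sqrt2\,n\|\sigma g-g\|$. Choose $\theta$ with $\sum_\sigma|\sigma U\triangle U|=O(\lambda^kn)$.

The domain of $U$ has at least $n/2$ points and boundary $O(\lambda^kn)$. By expansion it omits only $O((\lambda^k+\eps)n)$ points. Any extension of $U$ to a permutation thus has defect $O(\lambda^k+\eps)$ and distance $O(\delta)$ from $\rho$. For large $k$ this is a contradiction.
\end{proof}

\begin{lem}
\label{lem:cluster}
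There are constants $\delta,\eps_0>0$ with the following property. For every $\eps_0$-model there are a finite group $G$ and a map $\rho\mapsto[\rho]$ from $\mathcal A=\{\rho:\dft\rho\le\delta\}$ onto $G$ such that:
\begin{enumerate}[(1)]
\item $[\rho]=[\rho']$ if and only if $d(\rho,\rho')\le1/2$;
\item $[\rho\rho']=[\rho][\rho']$ whenever $\rho,\rho',\rho\rho'\in\mathcal A$;
\item for each proper subgroup $H<G$ there is a set $E_H$ with $n/4\le|E_H|\le n/2$ such that $|\rho E_H\setminus E_H|\le\kappa n/(8|\Sigma|)$ whenever $[\rho]\in H$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $\delta$ small, and $\eps_0\le\delta$ as in Lemma \ref{lem:improve}. By \eqref{eq:dich}, two permutations of defect at most $3\delta$ are at distance $O(\delta)$ or $1-O(\delta)$. So $d\le1/2$ is an equivalence relation on them, with classes of diameter $O(\delta)$. Let $G$ be the set of classes that meet $\mathcal A$. For $\rho,\rho'\in\mathcal A$, the class of $\rho\rho'$ lies in $G$ by Lemma \ref{lem:improve}, and it depends only on $[\rho]$ and $[\rho']$ because $d$ is bi-invariant. Both bracketings of a triple product give the class of $\rho\rho'\rho''$. Thus $G$ is a group satisfying (1) and (2).

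Representatives $\rho_g\in\mathcal A$ satisfy $d(\rho_g\rho_{g'},\rho_{gg'})=O(\delta)$ for all $g,g'$. By \cite[Theorem 1.2]{BC23}, whose constants are independent of the finite group, there is then a true action of $G$ on a set $[n']$, with $n\le n'\le(1+O(\delta))n$, in which each $g$ agrees with $\rho_g$ outside $O(\delta n)$ points. We show that most of its points lie in free orbits.

Extend each $\beta_\sigma$ to $[n']$ by the identity. For each $g$, the equation $g\beta_\sigma i=\beta_\sigma gi$ fails for $O(\delta n)$ pairs $(i,\sigma)$. So all but $O(\delta n)$ pairs satisfy it for more than half of the elements $g$. Given such a pair and any $z\in G$, choose $g$ so that it holds for both $g$ and $gz$. Then
\[
z\beta_\sigma i=\beta_\sigma i\iff\beta_\sigma gzi=\beta_\sigma gi\iff zi=i .
\]
Partition $[n]$ according to stabilizers. We have shown that every union of parts has boundary $O(\delta n)$, and hence size $O(\delta n)$ or $n-O(\delta n)$. Adding parts one at a time, we find a single part of size $n-O(\delta n)$. Its stabilizer is trivial, since by \eqref{eq:dich} each $g\ne1$ fixes only $O(\delta n)$ points.

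Each free orbit splits into $m=[G:H]\ge2$ orbits of $H$. Taking $\lfloor m/2\rfloor$ from each gives an $H$-invariant set with between a third and a half of the points in free orbits. Intersect it with $[n]$, and delete $O(\delta n)$ further points if its size exceeds $n/2$. The resulting set satisfies $|\rho E_H\setminus E_H|=O(\delta n)$ whenever $[\rho]\in H$. This gives (3) for small $\delta$.
\end{proof}

\begin{thm}
\label{thm:perm}
There is $c_1>0$ with the following property. Let $p\notin P$ and $\eps\le c_1p^{-4}$. Let $\alpha$ and $\beta$ be $\eps$-models on $[n]$, with defect measured against $\beta$, and suppose that
\[
\dft\alpha_\sigma\le\eps\ \ (\sigma\in\Sigma),\qquad|\cyc\alpha_{\sigma_0}-n/p|\le\eps n .
\]
Then there is a family of at most $N_p$ sets $E$, each with $n/4\le|E|\le n/2$, such that every $\rho$ with $\dft\rho\le\eps$ satisfies $|\rho E\setminus E|\le\kappa n/8$ for one of them.
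\end{thm}

\begin{proof}
For small $c_1$, Lemma \ref{lem:cluster} applies to $\beta$. Moreover, $\mathcal A$ contains $\alpha_{\sigma_0}^j$ for $j\le p$, and all subwords of relators evaluated at $\alpha$. By (1) and (2), $\sigma\mapsto[\alpha_\sigma]$ defines a homomorphism $\Lambda\to G$. It is onto, since a proper image $H$ would give $\partial_\alpha E_H\le\kappa n/8<\kappa n/4-\eps n$.

Let $k$ be the order of $[\alpha_{\sigma_0}]$. By \eqref{eq:dich}, for $1\le j\le p$ the permutation $\alpha_{\sigma_0}^j$ moves $O(p\eps n)$ points if $k\mid j$, and fixes $O(p\eps n)$ points otherwise. So all but $O(p^2\eps n)$ points lie on cycles of length exactly $k$ if $k\le p$, and on cycles longer than $p$ if $k>p$. If $k\ne p$, it follows that
\[
\Big|\cyc\alpha_{\sigma_0}-\frac np\Big|\ge\frac n{p(p+1)}-O(p^2\eps n)>\eps n .
\]
Hence $k=p$, and by Lemma \ref{lem:group}(2) $G$ maps onto a noncyclic group of order at most $N_p$. The preimages $H$ of its cyclic subgroups are proper and cover $G$. The sets $E_H$ form the required family.
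\end{proof}

\section{Extracting Permutations from Codebooks}
\label{sec:matching}

We now give entropy conditions which force one random vector to be nearly a rearrangement of another. Let $\bA,\bB$ be random in $\F_2^n$, and obtain $\tilde\bA,\tilde\bB$ by flipping each bit independently with probability $1/4$. Let $U,V\subseteq[n]$ contain each index independently with probabilities $x,y$ respectively, and put
\[
\Phi(x,y)=\tfrac1nH(\tilde\bA_U,\tilde\bB_V\mid U,V),\qquad\omega=1-h(3/8).
\]

\begin{example}
\label{ex:matching}
If $\bA$ is uniform and $\bB=\pi\bA$, the noisy bits form $n$ independent pairs, each with mutual information $\omega$. Thus $\Phi(x,y)=x+y-\omega xy$, and $\Phi(\frac12,\frac12)=1-\omega/4$.
\end{example}

\begin{lem}
\label{lem:matching}
Let $\eps>0$ be sufficiently small. Suppose that $H(\bA),H(\bB)\ge(1-\eps)n$ and $\Phi(\frac12,\frac12)\le1-\omega/4+\eps$. Then there is a finite-valued random variable $\Theta$, jointly distributed with $(\bA,\bB)$, with $I(\Theta;\bA,\bB)=O(\eps^{1/3}n)$ and the following property. For some permutation $\pi$ and vector $\mathbf v$ determined by $\Theta$, the expected Hamming weight of $\bB\oplus\pi\bA\oplus\mathbf v$ is $O(\eps^{1/6}n)$.
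\end{lem}

\begin{proof}
\textit{Step 1: $\Phi$ is close to the function in Example \ref{ex:matching}.} Write $\Theta=(U,V,\tilde\bA_U,\tilde\bB_V)$. The entropy defining $\Phi$ is multilinear in the $2n$ inclusion probabilities. Differentiating, and noting that a revealed bit contributes no conditional information, we get
\begin{equation}
\label{eq:deriv}
\begin{aligned}
-n(1-x)^2\,\Phi_{xx}&=\textstyle\sum_{i\ne i'}I(\tilde A_i;\tilde A_{i'}\mid\Theta),\\
-n(1-x)(1-y)\,\Phi_{xy}&=\textstyle\sum_{i,j}I(\tilde A_i;\tilde B_j\mid\Theta),
\end{aligned}
\end{equation}
and likewise for $\Phi_{yy}$. Hence $\Psi=\Phi-(x+y-\omega xy)$ is concave in each variable.

We have $\Psi(0,0)=0$ and $\Psi(1,0),\Psi(0,1)\ge-\eps$. Moreover,
\[
H(\bA\mid\tilde\bB)\ge H(\bA)-I(\bB;\tilde\bB)\ge(h(1/4)-\eps)n .
\]
Mrs.\ Gerber's lemma \cite{WZ73} states that $H(\tilde\bA\mid\tilde\bB)\ge n\varphi(H(\bA\mid\tilde\bB)/n)$, where $\varphi(z)=h(\frac14+\frac12h^{-1}(z))$ is increasing and convex. Its slope is at most one, as $\varphi(z)\ge z$ and $\varphi(1)=1$. So $H(\tilde\bA\mid\tilde\bB)\ge(h(3/8)-\eps)n$, and $\Psi(1,1)\ge-2\eps$.

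By concavity $\Psi+2\eps\geq0$ on the unit square, and at the center it is at most $3\eps$. A nonnegative concave function on $[0,1]$ is at most twice its value at $\frac12$. Therefore $|\Psi|\le10\eps$ everywhere.

\textit{Step 2: revealing a few bits.} Let $\eta=\eps^{1/3}$, and from now on generate $\Theta$ with $(x,y)$ uniform in $[\eta,2\eta]^2$. On this square, concavity gives $\Psi_x,\Psi_y=O(\eps/\eta)$. So the averages of $\Psi_{xx},\Psi_{yy},\Psi_{xy}$ are $O(\eps/\eta^2)=O(\eta)$, and \eqref{eq:deriv} yields
\begin{align}
\textstyle\sum_{i\ne i'}I(\tilde A_i;\tilde A_{i'}\mid\Theta)&=O(\eta n),\label{eq:within}\\
\textstyle\sum_{i,j}I(\tilde A_i;\tilde B_j\mid\Theta)&\ge(\omega-O(\eta))n,\label{eq:across}
\end{align}
together with the analogue of \eqref{eq:within} for $\bB$. Also $I(\Theta;\bA,\bB)\le\E(|U|+|V|)\le4\eta n$.

Regard bits as signs $\pm1$, and consider only indices $i\notin U$ and $j\notin V$. Their noise is independent of $(\bA,\bB,\Theta)$. Given $\Theta$, let $m_i,m_j'$ be the means of $A_i,B_j$, let $c_{ij}$ be their covariance, and let
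\[
\Gamma=\sum_{i\ne i'}\Cov(A_i,A_{i'})^2+\sum_{j\ne j'}\Cov(B_j,B_{j'})^2 .
\]
Noise multiplies these covariances by $1/4$, so Pinsker's inequality and \eqref{eq:within} give $\E\Gamma=O(\eta n)$. Put
\[
\psi(z)=1-h\Big(\frac{1-z}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)} .
\]
Since $\E\sum_i\psi(m_i)\le n-H(\bA\mid\Theta)=O(\eta n)$, we have $\E\sum_im_i^2=O(\eta n)$. The same holds for the $m_j'$.

\textit{Step 3: two inequalities, for fixed $\Theta$.} For weights $w_i\in[0,1]$,
\begin{equation}
\label{eq:CS}
\textstyle\sum_{i,j}w_ic_{ij}^2\le\big(\sum_iw_i^2+\Gamma\big)^{1/2}(n+\Gamma)^{1/2},
\end{equation}
and symmetrically for weights on $j$. To see this, center the variables, take an independent copy $(\bA',\bB')$, and apply Cauchy--Schwarz to $\sum_iw_iA_iA_i'$ and $\sum_jB_jB_j'$.

Next, dropping indices, $(\tilde A_i,\tilde B_j)$ takes the value $(a,b)$ with probability
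\[
\tfrac14\big[(1+am/2)(1+bm'/2)+abc/4\big].
\]
Let $\iota$ be the mutual information of this law. On the box $|m|,|m'|\le\frac12$, $|c|\le1$, all four probabilities are positive and $\iota$ vanishes to second order at $c=0$. So $\iota/c^2$ is smooth there, and $\iota=\psi(c/4)$ when $m=m'=0$. Outside the box, the marginal probabilities are still at least $1/4$, so the $\chi^2$ bound gives $\iota=O(c^2)$. Finally $\psi(1/4)=\omega$, so the series gives $\psi(c/4)\le\omega c^2-\omega'c^2(1-c^2)$ for a constant $\omega'>0$. In all cases,
\begin{equation}
\label{eq:iota}
\iota\le\omega c^2-\omega'c^2(1-c^2)+O\big((|m|+|m'|)c^2\big).
\end{equation}

\textit{Step 4: the permutation.} By \eqref{eq:CS} and Cauchy--Schwarz, $\E\sum c_{ij}^2\le(1+O(\eta))n$ and $\E\sum(|m_i|+|m_j'|)c_{ij}^2=O(\sqrt\eta\,n)$. Summing \eqref{eq:iota} and comparing with \eqref{eq:across}, we obtain
\begin{equation}
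\label{eq:zeroone}
\begin{aligned}
\E\textstyle\sum c_{ij}^2&\ge n-O(\sqrt\eta\,n),\\
\E\textstyle\sum c_{ij}^2(1-c_{ij}^2)&=O(\sqrt\eta\,n).
\end{aligned}
\end{equation}
Call $(i,j)$ \textit{strong} if $|c_{ij}|\ge0.9$. By \eqref{eq:zeroone}, the expected number of strong pairs is at least $n-O(\sqrt\eta\,n)$.

Suppose $(i,j)$ and $(i',j)$ are strong and $i\ne i'$. A signed sum of $A_i$ and $A_{i'}$ then has standard deviation at least $1.8$, so $|\Cov(A_i,A_{i'})|\ge0.6$. Only $O(\Gamma)$ indices $i$ have such a partner. Discard all strong pairs containing one of them, and do the same for the indices $j$. By \eqref{eq:CS} with indicator weights, this discards $O(\sqrt\eta\,n)$ pairs on average. The remaining pairs form a matching.

For a matched pair, $|c|\le\sqrt{(1-m^2)(1-m'^2)}\le1-|mm'|$. Hence the probability that $B_j\ne\operatorname{sgn}(c)A_i$ is at most
\[
\tfrac12(1-|c|+|mm'|)\le1-|c|\le c^2(1-c^2).
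\]
Extend the matching to a permutation $\pi$, and let $\mathbf v$ record the signs. By \eqref{eq:zeroone}, the expected number of disagreements is $O(\sqrt\eta\,n)=O(\eps^{1/6}n)$.
\end{proof}

\section{Channel Construction and Coding Theorem}
\label{sec:channel}

Users 1 and 2 will carry the permutations. The other users will verify them, by being decodable only when certain interference is small.

\subsection{Tests}

Consider variables $\alpha_\sigma,\beta_\sigma$ $(\sigma\in\Sigma)$ and $\rho$. The \textit{required words} are the relators of $\mathcal W$ written in $\alpha$, the same relators written in $\beta$, and all commutators $[\alpha_\sigma,\beta_{\sigma'}]$ and $[\rho,\beta_\sigma]$.

User 1 receives enough \textit{labels} for each variable that every required word can be spelled with distinct labels. User 2 receives one further label for each $\alpha_\sigma$ and each $\beta_\sigma$, but none for $\rho$. Let $L_j$ be the number of labels of user $j$. An input letter of user $j$ consists of two bits $a^k,b^k$ for each of its labels $k$, and $L_j+1$ \textit{spare} bits. Over a block, label $k$ carries vectors $\bA^k,\bB^k$. Given permutations $\pi_k$, we call the inputs \textit{ideal} if the $\bA^k$ are independent and uniform and $\bB^k=\pi_k\bA^k$.

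A \textit{test} $\tau$ is a memoryless channel whose inputs are the letters of users 1 and 2 and a bit $\xi$. It produces \textit{interference} $Z\in\F_2^{m_\tau}$ and \textit{side information} $Z'$. The set of positions with $\xi=1$ is its \textit{pattern} $E$. We list the tests below. For each we give the \textit{ideal value}, meaning $H(\bZ\mid\bZ')$ for ideal inputs, and assign a \textit{budget} $H_\tau$. Only (T5) reads $\xi$.

\begin{enumerate}[(T1)]
\item For each label $k$, take $Z=a^k$ and $Z'=b^k$. The ideal value and the budget are $0$.

\item For each label $k$, flip each of $a^k,b^k$ with probability $1/4$, and then replace each by $0$ with probability $1/2$, all independently. The result is $Z$, and $Z'$ says which bits were replaced. Thus $H(\bZ\mid\bZ')=n\Phi(\frac12,\frac12)$. The ideal value is $(1-\omega/4)n$, and the budget is $1-\omega/4$.

\item There is a test for each required word, spelled with distinct labels of user 1, and for each word $k^{-1}k'$ in which $k\ne k'$ are labels of one variable. Write the word as $w=k_m^{\pm1}\cdots k_1^{\pm1}$. Let $(y_j,y_j')$ be $(a^{k_j},b^{k_j})$ if the exponent of $k_j$ is $+1$, and $(b^{k_j},a^{k_j})$ otherwise. Take $Z=(y_j'\oplus y_{j+1})_{j\in\mathbb Z/m}$, with no side information. For ideal inputs, $\bZ$ is linear in $mn$ uniform bits, and its kernel corresponds to the vectors fixed by $w(\pi)$. So the ideal value is $mn-\cyc w(\pi)$. The budget is $m-1$.

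\item There are two tests for the label $k$ of $\alpha_{\sigma_0}$ held by user 2. The first has $Z=a^k\oplus b^k$ and no side information. Its ideal value is $n-\cyc\pi_k$, and its budget is $1-1/p$. The second has $Z=a^k$ and $Z'=a^k\oplus b^k$. Its ideal value is $\cyc\pi_k$, and its budget is $1/p$.

\item There are three tests, each using a set of labels of user 1: one label for every $\alpha_\sigma$; one label for every $\beta_\sigma$; or a single label of $\rho$. Let $m$ be the size of the set. If $\xi=1$, then $Z=(a^k)_k$ and $Z'$ is blank. If $\xi=0$, then $Z'$ consists of $(b^k)_k$ and a coin with heads probability $\kappa/m$, while $Z$ is zero on heads and $m$ fresh uniform bits on tails. The ideal value is
\begin{multline*}
m|E|-\partial_\pi E+(m-\kappa)(n-|E|)\\
=(m-\kappa)n+\kappa|E|-\partial_\pi E,
\end{multline*}
and the budget is $m-\kappa$.
\end{enumerate}

\begin{example}
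For the word $k^{-1}k'$, the interference in (T3) is $(\bB^k\oplus\bB^{k'},\bA^k\oplus\bA^{k'})$. For ideal inputs with $\pi_k=\pi_{k'}$, the first half is a rearrangement of the second. The interference then has entropy $n$ rather than $2n$, which leaves room for another user of rate one.
\end{example}

Note that $p$ enters only the budgets, and not the tests themselves.

\subsection{The channel}

Let $N$ be the number of tests, and take $t$ so large that $u\ge N$ and $t-u\ge N+3$. Besides users 1 and 2 there are
\begin{itemize}
\item a \textit{probe} for each test $\tau$, with input alphabet $\F_2^{m_\tau}$;
\item a binary \textit{guard} for each test;
\item one binary \textit{overflow} user;
\item $u-N$ \textit{open} and $t-u-N-3$ \textit{closed} binary users.
\end{itemize}
The state alphabet is $\{s_0\}\cup([N]\times\{0,1\})$, and the output always includes the state. Under $s_0$, the rest of the output consists of the $a$-bits and spare bits of users 1 and 2, and the inputs of all other users. Under $(\tau,\xi)$, test $\tau$ is run, and the rest of the output consists of
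\begin{itemize}
\item $Z'$, and the input of probe $\tau$ plus $Z$;
\item the inputs of the open users, and of all guards except guard $\tau$;
\item the input of the overflow user, if $\xi=1$.
\end{itemize}
This defines $W$. Its transition probabilities are rational.

The design uses the receiver's freedom to choose which users it decodes. If the adversary switches substantially between tests, all guards get through. If it keeps to one test but uses a large pattern, the overflow user gets through. Only in the remaining case is a probe needed.

The \textit{nominal rate} is $2L_j+1$ for user $j\in\{1,2\}$, and $m_\tau-H_\tau$ for probe $\tau$. Let $\eps_p=c_2p^{-28}$ and $\delta_p=cp^{-28}$, where the rationals $c_2$ and then $c$ are chosen sufficiently small. Define $\bR_p$ as follows. Users 1 and 2 have their nominal rates. Each probe has a rational rate, computed from $p$, that is below nominal by between $\eps_p/4$ and $\eps_p/2$. The guards have rate $2\delta_p$, the overflow user has rate $3/5$, and the other users have rate $1/2$. All these rates exceed $\delta_p$.

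\subsection{Achievability}

We begin with a standard random coding argument, in the manner of \cite{CN88}.

\begin{lem}
\label{lem:coding}
Fix $m\geq 1$ and $R,\eta>0$. Suppose that for each of $2^{O(n)}$ sequences $\s$ we are given a set $J\subseteq[n]$, a random pair $(\bZ,\bZ')$ independent of the message with $\bZ\in(\F_2^m)^J$, and lists $\mathcal D(\mathbf z')$ of size at most $2^{m|J|-(R+\eta)n}$. Suppose that $\Pr[\bZ\notin\mathcal D(\bZ')]=o(1)$ uniformly in $\s$. Then one codebook of rate $R$ in $(\F_2^m)^n$ can be decoded from $(\s,\bZ',\x_J\oplus\bZ)$ with average error $o(1)$, uniformly in $\s$.
\end{lem}

\begin{proof}
Draw the $M$ codewords independently and uniformly. Decode to the unique codeword whose difference from the received word lies in $\mathcal D(\bZ')$. Let $q_i\in[0,1]$ be the probability, when message $i$ is sent, that some earlier codeword meets this condition. Given the earlier codewords, $q_i$ has mean at most $M2^{-(R+\eta)n}=o(1)$. By Azuma's inequality, the average of the $q_i$ exceeds this bound by $1/n$ with probability at most $\exp(-M/(2n^2))$. Later codewords are handled in reverse order. A union bound over $\s$ completes the proof.
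\end{proof}

In particular, taking $\bZ=0$, a binary user can be decoded whenever its input is visible in at least $(R+\eta)n$ positions.

\begin{lem}
\label{lem:ach}
If $p\in P$, then $\bR_p$ is achievable.
\end{lem}

\begin{proof}
Identify the group $G_n$ of Lemma \ref{lem:group}(1) with a subset of $[n]$. All permutations below fix the other $o(n)$ points. Let $\alpha_\sigma$ be left multiplication by $\sigma$, and let $\beta_\sigma$ be right multiplication by $\sigma^{-1}$.

The message of user $j\in\{1,2\}$ consists of its $a$-bits and spare bits. User 1 reads its spare bits as an integer modulo $|G_n|$ to select $g\in G_n$, and takes $\rho$ to be left multiplication by $g$. The law of $g$ is within $o(1)$ of uniform in total variation. Both users send $\bB^k=\pi_k\bA^k$, where $\pi_k$ is the value of the variable of label $k$. Given $g$, the inputs are ideal.

All words in (T3) evaluate to the identity, and $\cyc\alpha_{\sigma_0}=n/p+o(n)$. For $|E|\le0.7n$, \eqref{eq:expand} gives $\partial_\alpha E,\partial_\beta E\ge\kappa|E|-o(n)$. For $\rho$ we use the mixing inequality for quasirandom groups \cite{Go08,BT14}: for $E\subseteq G_n$ and uniform $g$,
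\[
\E\,\big|\,|gE\cap E|-|E|^2/|G_n|\,\big|\le|G_n|/\sqrt{D_n}.
\]
Hence for each pattern with $|E|\le0.7n$, we have $|\rho E\setminus E|\ge\kappa|E|-o(n)$ with probability $1-o(1)$, uniformly in $E$. With this probability, every ideal value is at most $H_\tau n+o(n)$.

Given $g$ and $\bZ'$, the interference in a test other than (T2) is uniform on an affine space. Its dimension is the ideal value, up to the fluctuation of the coins in (T5), which is $o(n)$ with high probability. In (T2), the conditional log-probability of $\bZ$ is a sum of $n$ i.i.d.\ bounded terms. So in every test, with probability $1-o(1)$, the value of $\bZ$ has conditional probability at least $2^{-H_\tau n-o(n)}$. Collecting all such values over the at most $n$ choices of $g$, we obtain lists $\mathcal D(\mathbf z')$ of size $2^{H_\tau n+o(n)}$ that contain $\bZ$ with probability $1-o(1)$.

The other users take their codebooks from Lemma \ref{lem:coding}, applied to the state sequences under which they are decoded below. The receiver knows $\s$. Under $\s_0$ it decodes everyone. Otherwise it decodes the open users and each guard that is visible in at least $3\delta_pn$ positions. If this includes all guards, it has $u$ messages.

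If not, one test $\tau$ occupies a set $J$ of more than $(1-3\delta_p)n$ positions. The other $N-1$ guards are then decoded, and one more message is needed. If the overflow user is visible in at least $0.7n$ positions, the receiver decodes it. Otherwise the set $E$ of positions with state $(\tau,1)$ has size at most $0.7n$. Take the lists for $(\tau,E)$, project them to $J$, and unite them over all values of the side information outside $J$. The new lists have size $2^{(H_\tau+O(\delta_p))n}$. For $c$ small relative to $c_2$, Lemma \ref{lem:coding} lets the receiver decode probe $\tau$. It outputs $0$ for all remaining users.
\end{proof}

\subsection{Converse}

\begin{lem}
\label{lem:conv}
If $p\notin P$, then no tuple within $\delta_p$ of $\bR_p$ is achievable along any subsequence of block lengths.
\end{lem}

\begin{proof}
Suppose such codes exist, write $\eps=\eps_p$, and let $n$ be large. All rates are positive, the overflow rate exceeds $1/2$, and users 1 and 2 and the probes are within $\eps$ of their nominal rates.

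\textit{Step 1: the probes must be decoded.} Let the adversary run test $\tau$ throughout, with a pattern of size $|E|\le n/2$. We call this the \textit{attack} $(\tau,E)$. A user with $M$ messages who affects the output through only $r$ bits is decoded correctly with probability at most $2^r/M$. This is $o(1)$ for users 1 and 2 ($r=2L_jn$), for the overflow user ($r\le n/2$), and for all invisible users. There remain $u-1$ guards and open users, and probe $\tau$. Hence probe $\tau$ is decoded correctly with probability $1-o(1)$, uniformly over attacks.

The information about its message in the output is at most $m_\tau n-H(\bZ\mid\bZ')$. By Fano's inequality, error probability at most $\eps$ implies
\begin{equation}
\label{eq:budget}
H(\bZ\mid\bZ')\le(H_\tau+O(\eps))n .
\end{equation}
This implication also holds after conditioning on any event determined by the messages of users 1 and 2 and by independent auxiliary randomness. We say that such an event \textit{resists} an attack if the conditional error probability of the probe is at most $\eps$.

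\textit{Step 2: the inputs are nearly ideal.} Fano's inequality under $\s_0$ shows that $\bA=(\bA^k)_k$ has entropy at least $(L_1+L_2-O(\eps))n$. By \eqref{eq:budget} for (T1), each $\bB^k$ has entropy at least $(1-O(\eps))n$. By \eqref{eq:budget} for (T2), Lemma \ref{lem:matching} applies to every label. Generate its auxiliary variables independently given the inputs, and let $\Theta_j$ collect those of user $j$. Then $\Theta_1$ and $\Theta_2$ belong to independent users, $\Theta_j$ determines $\pi_k$ and $\mathbf v_k$ for the labels of user $j$, and $\Theta=(\Theta_1,\Theta_2)$ satisfies $I(\Theta;\bA)=O(\eps^{1/3}n)$.

By Markov's inequality, with probability at least $0.9$ the value $\theta$ of $\Theta$ is \textit{regular}, in the following sense. Given $\theta$, the entropy of $\bA$ is within $O(\eps^{1/3}n)$ of its maximum, and each $\mathbf D^k=\bB^k\oplus\pi_k\bA^k\oplus\mathbf v_k$ has expected weight $O(\eps^{1/6}n)$. Put $\eps'=\eps^{1/7}$. For regular $\theta$, each $\mathbf D^k$ has entropy at most $nh(O(\eps^{1/6}))=O(\eps'n)$.

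In (T3)--(T5), given the coins, $\bZ$ and $\bZ'$ are linear in the inputs and the fresh bits. Setting every $\mathbf D^k$ to zero changes $H(\bZ,\bZ')$ and $H(\bZ')$ by $O(\eps'n)$. What remains are affine images of a vector whose entropy is within $O(\eps'n)$ of the maximum, and the entropy of such an image is within $O(\eps'n)$ of its rank. Thus, for regular $\theta$ and these tests,
\begin{equation}
\label{eq:transfer}
H(\bZ\mid\bZ',\Theta=\theta)=\text{ideal value}+O(\eps'n).
\end{equation}

\textit{Step 3: $\alpha$ and $\beta$ are essentially fixed.} Call $\theta$ \textit{good} if it is regular and resists $(\tau,\emptyset)$ for all tests in (T3) and (T4). By Step 1 and Markov's inequality, $\Theta$ is good with probability at least $0.8$. Note that $n-\cyc\pi\ge\frac n2d(\pi,1)$ for every $\pi$. So for good $\theta$, \eqref{eq:budget} and \eqref{eq:transfer} show that every word in (T3) is within $O(\eps')$ of the identity. They also show that the permutation in (T4) has $n/p+O(\eps'n)$ cycles.

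Fix $\theta_2^*$ such that $\mathcal G=\{\theta_1:(\theta_1,\theta_2^*)\text{ is good}\}$ has probability at least $0.8$. Let $\alpha,\beta$ be the permutations of user 2 under $\theta_2^*$. For each $\theta_1\in\mathcal G$, the corresponding permutations of user 1 are within $O(\eps')$ of these. Consequently $\alpha$ and $\beta$ satisfy the relators up to $O(\eps')$, and
\[
\dft\alpha_\sigma=O(\eps'),\qquad\cyc\alpha_{\sigma_0}=n/p+O(\eps'n).
\]
Likewise $\dft\rho_{\theta_1}=O(\eps')$ for all $\theta_1\in\mathcal G$, where $\rho_{\theta_1}$ is the permutation of the label of $\rho$ used in (T5).

\textit{Step 4: the attack.} The tests in (T5) read only user 1. Its input has the same law given $\theta_1$ as given $(\theta_1,\theta_2^*)$. So if $\theta_1\in\mathcal G$ resists $(\tau,E)$ for one of these tests, then \eqref{eq:budget} and \eqref{eq:transfer} give
\begin{equation}
\label{eq:forced}
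\partial_\pi E\ge\kappa|E|-O(\eps'n)
\end{equation}
for the permutations $\pi$ that $\theta_1$ assigns to that test. Each attack is resisted by $\Theta_1$ with probability $1-o(1)$, uniformly, and in particular by some member of $\mathcal G$. Since $\alpha$ and $\beta$ do not depend on that member, \eqref{eq:forced} holds for them for every $|E|\le n/2$. Thus they are $O(\eps')$-models.

Now $\eps'=c_2^{1/7}p^{-4}$, so Theorem \ref{thm:perm} applies when $c_2$ is small. It gives at most $N_p$ patterns such that, for each $\theta_1\in\mathcal G$, one of them satisfies
\[
|\rho_{\theta_1}E\setminus E|\le\kappa n/8<\kappa|E|-O(\eps'n).
\]
By \eqref{eq:forced}, each $\theta_1\in\mathcal G$ therefore fails to resist one of at most $N_p$ fixed attacks. Hence $0.8\le N_p\cdot o(1)$. This is false for large $n$, because $N_p$ does not depend on $n$.
\end{proof}

Theorem \ref{thm:main} follows from Lemmas \ref{lem:ach} and \ref{lem:conv}.

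\section{Conclusion}
\label{sec:conclusion}

For every $\gamma\in(0,1)$ and all sufficiently large $t$, we constructed a finite memoryless AV-MAC whose partial correction capacity region is not a limit of computable regions. The failure of concatenation noted in \cite{KSSB24} therefore cannot be fully repaired by any algorithmic extension scheme. A computable characterization must restrict the channel or the number of users, or settle for an approximation. We have not estimated the number of users in our construction. It would be of interest to find the least number for which Corollary \ref{cor:formula} holds, and in particular to decide whether every two-user region has a limiting formula.

\end{document}
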